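# Approximation of Knapsack Problems on Hereditary Classes of Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knapsack problem with conflict graph (KCG) asks for an independent set of maximum profit whose weight respects a given capacity. We give a criterion for its approximability that applies to every hereditary graph class. Call a class *thin* if, for some $\beta>0$, its bipartite graphs with $m$ vertices and maximum degree at most three have treewidth $O(m^{1-\beta})$. On every thin class, KCG with any fixed number of knapsack constraints can be approximated within $1-\varepsilon$ in time $\exp(\varepsilon^{-O(1)}2^{O(\sqrt{\log n})})$. On every other class, no running time $\exp(\varepsilon^{-O(1)}n^{o(1)})$ is possible, provided that 3-SAT requires circuits of size $2^{N^\gamma}$ for some $\gamma>0$ and all large input lengths $N$.

Moreover, on a thin class every $\rho$-approximation for maximum weight independent set yields a $(\rho-\varepsilon)$-approximation for KCG. The overhead in running time is quasi-polynomial. It is polynomial for fixed $\varepsilon$ if the class misses some split graph or some complete bipartite graph. In particular, KCG has a PTAS on claw-free and on fork-free graphs.

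*Keywords:* knapsack problem, conflict graph, hereditary class, approximation scheme, local search

## 1. Introduction

Let $G=(V,E)$ be a graph whose $n$ vertices are items. Item $v$ has a profit $p(v)\ge0$ and a weight vector $w(v)\in\mathbb N^d$, and $c\in\mathbb N^d$ is a vector of capacities. The *$d$-dimensional knapsack problem with conflict graph* is

$$
(d\text{-}KCG)\qquad \max\Big\{\sum_{v}p(v)x_v \;:\; \sum_v w(v)x_v\le c,\quad x_u+x_v\le1\ \ \forall\, uv\in E,\quad x\in\{0,1\}^V\Big\}.
$$

We regard $d$ as fixed and write KCG for $d=1$. Dropping the capacities gives the *maximum weight independent set problem* (MWIS).

Pferschy and Schauer [23, 24] began the search for classes of conflict graphs on which KCG can be approximated well. They gave FPTASs for graphs of bounded treewidth, chordal graphs, weakly chordal graphs and several further classes, and a PTAS for $H$-minor free graphs. On line graphs KCG is budgeted matching. This has a PTAS by Berger et al. [3] and a randomized one for several budgets by Chekuri et al. [6].

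An algorithm for MWIS is not enough in general. Lagrangian relaxation turns a ratio $\rho$ for MWIS into roughly $\rho/(1+\rho)$ for KCG (Kulik and Shachnai [19]). Doron-Arad and Shachnai [8] obtain the ratio $1/2$ on perfect graphs, with a matching bound for bipartite graphs under the Small Set Expansion Hypothesis.

Two questions underlie this line of work. Which classes admit an approximation scheme for KCG? And when do results for MWIS survive the addition of a capacity? We show that both are governed by one property of the class, *thinness*, which concerns only its bipartite members of maximum degree three. Our contributions are the following.

1. On every thin class, $d$-KCG has an approximation scheme with running time $\exp(\varepsilon^{-O(1)}2^{O(\sqrt{\log n})})$ (Corollary 10). The main step is a recursive local search for MWIS in Section 3. It needs no decomposition of the conflict graph, which may be dense and have no useful separators.
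2. On every thin class, a $\rho$-approximation for MWIS gives a $(\rho-\varepsilon)$-approximation for $d$-KCG with quasi-polynomial overhead. The overhead is polynomial for fixed $\varepsilon$ if the class misses a split graph or a complete bipartite graph (Theorem 8).
3. On a hereditary class that is not thin, KCG has no approximation scheme with running time $\exp(\varepsilon^{-O(1)}n^{o(1)})$, assuming the circuit lower bound (H) stated below (Theorem 14).

Under (H), this classifies all hereditary classes. Table 1 lists some consequences.

| hereditary class of conflict graphs | result for KCG |
|---|---|
| thin | scheme in time $\exp(\varepsilon^{-O(1)}2^{O(\sqrt{\log n})})$ |
| thin and perfect | QPTAS |
| $H$-induced-minor free, or excluding a subdivided claw | QPTAS |
| claw-free, fork-free, or a thin class of comparability graphs | PTAS |
| not thin, assuming (H) | no scheme in time $\exp(\varepsilon^{-O(1)}n^{o(1)})$ |

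Table 1: Main consequences. The positive results hold for every fixed $d$.

The closest work on MWIS is by Bonnet and Chang [4]. They give a QPTAS when *all* graphs of the class with $m$ edges have balanced separators of size $O(m^{1-\beta})$. Such classes are thin. The converse fails, for example for line graphs.

Our results do not give FPTASs, and they do not treat the forcing graphs of [24]. We leave open whether every thin class admits a QPTAS.

### 1.1. Basic Definitions

We write $p(S)=\sum_{v\in S}p(v)$, and likewise for other functions. $N(S)$ and $N[S]$ denote open and closed neighborhoods. Two vertex sets *touch* if they intersect or are joined by an edge. A graph is *subcubic* if its maximum degree is at most three, and *split* if its vertex set is the union of a clique and an independent set. Multigraphs have no loops. All classes are *hereditary*, that is, closed under taking induced subgraphs.

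**Definition.** *Thin class*

*A class $\mathcal G$ is thin if there is $\beta>0$ such that the bipartite subcubic graphs in $\mathcal G$ with $m$ vertices have treewidth $O(m^{1-\beta})$.*

**Definition.** *Approximation scheme*

*A $\rho$-approximation returns a feasible solution of profit at least $\rho$ times the optimum. An approximation scheme is a $(1-\varepsilon)$-approximation that receives $\varepsilon$ as input. By a QPTAS we mean a scheme with running time $\exp((\varepsilon^{-1}\log n)^{O(1)})$.*

Running times omit a factor polynomial in the input length. Hidden constants may depend on $\mathcal G$ and $d$.

**Definition.** *Hypothesis (H)*

*There is $\gamma>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{N^\gamma}$ decides the satisfiability of all 3-CNF formulas of length at most $N$.*

This follows from the non-uniform Exponential Time Hypothesis in its almost-everywhere form. We use circuits and all large lengths because a class may contain its difficult graphs only at rare sizes that cannot be computed.

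Finally, there is $\xi>0$ with the following property. For every even $h$ one can construct in polynomial time a cubic multigraph on $h$ vertices in which at least $\xi|S|$ edges leave each set $S$ with $|S|\le h/2$ (Ajtai [2]). We call these graphs *cubic expanders*. Their treewidth is $\Omega(h)$ (Grohe and Marx [12]).

## 2. Separators and Subdivisions in Bipartite Graphs

The union of two independent sets induces a bipartite graph. In this section we show that in a thin class such a graph can be cut into light pieces, and that every other class contains short subdivisions of all cubic graphs.

We use region growing (Leighton and Rao [20], Garg et al. [9]). We also use the idea of Korhonen and Lokshtanov [18] of sampling an induced structure from a flow, which Bonnet and Chang [4] extended to weights and short paths. We need two additional features: only one side of the bipartition may be cut, and the bounds must not depend on $n$.

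Let $B$ be bipartite with sides $A$ and $A'$, and let $\mu\ge0$ be a rational vertex measure. We call $B$ *$\delta$-light* if $\mu(v)\le\delta$ for all $v\in A$ and $\mu(N[v])\le\delta$ for all $v\in A'$. For an induced subgraph, neighborhoods are taken in that subgraph.

Suppose that $\mu(V(B))\le1$. A *fan* $\Phi$ consists of a root, a set $S_\Phi$ with $\mu(S_\Phi)>3/4$, and a path $P_\Phi(t)$ from the root to each $t\in S_\Phi$. The *load* of a vertex is
$$\operatorname{load}_\Phi(v)=\mu(\{t\in S_\Phi: v\in P_\Phi(t)\}).$$
An *$R$-router* is a probability distribution on fans under which every $v\in A$ has expected load at most $R\mu(v)$.

**Lemma 1.** *Let $B$ be $\delta$-light with $\mu(V(B))\le1$. Let $\delta,\eta\in(0,1/2]$ and $R=\lceil 2\eta^{-1}\ln(4/\delta)\rceil+1$. In polynomial time one can find either*

*(i) a set $X\subseteq A$ with $\mu(X)\le\eta$ such that each component of $B-X$ has measure at most $3/4$ or is $\delta/2$-light, or*

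*(ii) an $R$-router.*

*Proof.* Delete the vertices of $A$ of measure zero and put them into $X$. If $A$ is now empty, (i) holds. Otherwise, consider any $\ell\ge0$ that vanishes on $A'$ and satisfies $\sum_v\mu(v)\ell(v)=1$. The length of a path is the sum of $\ell$ over its vertices.

While the current graph is not $\delta/2$-light, choose a vertex $r$ that violates this condition. Let $\operatorname{dist}(v)$ be the minimum length of an $r$–$v$ path in the current graph. For $x\ge0$ put
$$S_x=\{v:\operatorname{dist}(v)\le x\},\qquad X_x=\{v:\operatorname{dist}(v)-\ell(v)\le x<\operatorname{dist}(v)\}.$$
Then $X_x\subseteq A$, and $X_x$ contains all neighbors of $S_x$ outside $S_x$. The set $S_x\cup X_x$ contains $r$, and contains $N[r]$ if $r\in A'$. Hence its measure exceeds $\delta/2$.

Let $\operatorname{vol}(x)=\delta/2+\sum_{v\in S_x\cup X_x}\mu(v)\ell(v)$. We have
$$\delta/2+\int_0^x\mu(X_y)\,dy\le \operatorname{vol}(x)\le2 .$$
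If $\mu(X_x)>\frac\eta2\operatorname{vol}(x)$ held for all $x\le R-1$, the left-hand side would grow faster than $\frac\delta2e^{\eta x/2}$ and would exceed $2$. So some $x\le R-1$ has $\mu(X_x)\le\frac\eta2\operatorname{vol}(x)$. Only linearly many values of $x$ need to be tested. Add $X_x$ to $X$ and delete $S_x\cup X_x$.

There are at most $2/\delta$ rounds, so the volumes sum to at most $2$ and $\mu(X)\le\eta$. If all chosen sets $S_x$ have measure at most $3/4$, we have (i). Otherwise, shortest paths to one of these sets form a fan with $\sum_v\ell(v)\operatorname{load}_\Phi(v)\le R-1$.

Use this procedure as the separation routine of the ellipsoid method [13] for the system
$$\ell\ge0,\qquad \sum_{v\in A}\mu(v)\ell(v)=1,\qquad \sum_{v\in A}\ell(v)\operatorname{load}_\Phi(v)\ge R\quad\text{for all fans }\Phi .$$
Unless (i) occurs, we obtain polynomially many fans whose inequalities are already infeasible. By linear programming duality, some distribution on these fans is an $R$-router. □

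**Lemma 2.** *Let $B$ be $\delta$-light with $\mu(V(B))\le1$, and let an $R$-router with $R\ge1$ be given. Let $F$ be a cubic multigraph with $h$ vertices, where $10^5h^2R^2\delta\le1$. Then a randomized polynomial-time algorithm finds, with probability at least $3/4$, an induced subdivision of $F$ in $B$ with at most $10^5hR$ vertices. In it, every edge of $F$ is replaced by a path with at least three edges.*

*Proof.* Draw a fan $\Phi$. Let $Q=P_\Phi(t)$ with probability $\mu(t)$ for each $t\in S_\Phi$, and let $Q$ be empty otherwise. Then $\Pr[v\in Q]\le R\mu(v)$ for $v\in A$. Since paths alternate between the sides, $\mathbb E|Q|\le2R+1\le3R$.

Let $Q'$ be an independent copy of $Q$. A fixed vertex of $A'$ has a neighbor in $Q'$ with probability at most $R\delta$. If $Q$ and $Q'$ touch, then either a vertex of $A'$ on one of them has a neighbor on the other, or both consist of the same single vertex. So they touch with probability at most $2\cdot3R^2\delta+\delta\le7R^2\delta$.

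Replace each edge of $F$ by a path with six edges. The resulting graph $F'$ has $9h$ edges. Draw an independent fan $\Phi_e$ for each edge $e$ of $F'$. For each vertex $u$ of $F'$, the set $\bigcap_{e\ni u}S_{\Phi_e}$ has measure more than $1/4$. Draw $t_u$ from this set proportionally to $\mu$, independently for different $u$. For $e=uv$ put $W_e=P_{\Phi_e}(t_u)\cup P_{\Phi_e}(t_v)$. These sets are connected, and $W_e$ meets $W_f$ whenever $e$ and $f$ share an end.

Given the fans, $t_u$ equals $t$ with probability at most $4\mu(t)$. So for disjoint edges $e$ and $f$, the sets $W_e$ and $W_f$ touch with probability at most $4\cdot16\cdot7R^2\delta$. The probability that this happens for some pair is less than $1/5$. The expected total size of the sets $W_e$ is at most $18h\cdot12R$. With probability at least $3/4$, therefore, sets of disjoint edges do not touch and the total size is at most $10^5hR$. Assume this.

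For an edge $uv$ of $F$, let $W_1,\dots,W_6$ be its six sets in order from $u$. Take a shortest path $x_0x_1\dots x_m$ from $W_1$ to $W_6$ inside their union. Then $m\ge5$. The inner vertices lie in $W_2\cup\dots\cup W_5$, so they touch no set of another edge of $F$. Among them, only $x_1$ has a neighbor in $W_1$ and only $x_{m-1}$ has a neighbor in $W_6$.

For $u\in V(F)$, take the union of the three sets $W_1$ at $u$ and add the vertices $x_1,x_2$ of the three paths leaving $u$. This induces a connected bipartite graph in which the three vertices $x_2$ have degree one. Call them $a,b,z$.

This graph contains an induced subdivided claw with leaves $a,b,z$. To see this, take a shortest $a$–$b$ path $P$ and a shortest path from $z$ to a vertex $z'$ with a neighbor on $P$. If $z'$ has only one such neighbor, we are done. Otherwise its first and last neighbors on $P$ are nonadjacent, and we delete the vertices of $P$ between them.

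These subdivided claws and the paths $x_2\dots x_{m-2}$ together form the required induced subdivision. □

**Lemma 3.** *For every thin class $\mathcal G$ there is an integer $C$ with the following property. Let $B\in\mathcal G$ be bipartite with sides $A,A'$ and $\Delta$-light with respect to $p\ge0$, and let $\eta\in(0,1/2]$. Then one can find in polynomial time a set $X\subseteq A$ such that $p(X)\le\eta\,p(V(B))$ and every component $K$ of $B-X$ has $p(K)\le\eta^{-C}\Delta$.*

*Proof.* Let $\beta\le1$ witness thinness, and put $b=\beta/20$. Apply Lemma 1 to a $\delta$-light bipartite graph in $\mathcal G$, with a cut parameter between $\delta^b/2$ and $\delta^b$. For small $\delta$ we have $R\le\delta^{-\beta/10}$.

If a router were returned, Lemma 2 would apply to a cubic expander with $h=\Theta(\delta^{-1/5})$ vertices. Then $\mathcal G$ would contain a bipartite subcubic graph with $O(hR)$ vertices and treewidth $\Omega(h)$. Thinness gives $h^\beta=O(R)$, which is false for small $\delta$. So there is $\delta_0$ such that outcome (i) occurs whenever $\delta\le\delta_0$.

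If a component of measure more than $3/4$ remains, it is $\delta/2$-light, and we repeat on it with $\delta/2$. This stops after $O(\log n)$ steps. We obtain a subset of $A$ of measure $O(\delta^b)$ whose deletion leaves only components of measure at most $3/4$.

Now, as long as some component $K$ has $p(K)>\eta^{-C}\Delta$, apply this to $K$ with $\mu=p/p(K)$ and $\delta=\Delta/p(K)$. Charge the deleted profit proportionally to the vertices of $K$. For a fixed vertex, the successive values of $\delta$ grow by a factor of at least $4/3$ and stay below $\eta^C$. Hence $v$ is charged $O(\eta^{Cb})p(v)$. It remains to choose $C$ so large that this is at most $\eta p(v)$ and that $2^{-C}\le\delta_0$. □

**Lemma 4.** *Let $\mathcal G$ be a class that is not thin, and let $0<\beta\le1/10$. For infinitely many $m$, the class contains a bipartite graph with at most $m$ vertices that is $(4/m)$-light and has an $R$-router with $R=O(m^\beta\log m)$. For large $m$, Lemma 2 applies to it for all $h\le m^{1/3}$.*

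*Proof.* There are infinitely many bipartite subcubic graphs in $\mathcal G$ in which no set of at most $3m^{1-\beta}$ vertices leaves only components of size at most $3m/4$, where $m$ is the number of vertices. Otherwise, recursive separation would bound the treewidth by $O(m^{1-\beta})$.

Take such a graph with the uniform measure. Apply Lemma 1 with $m^{-\beta}/2\le\eta\le m^{-\beta}$ and successively $\delta=4/m,\ 2/m,\ 1/m$, each time to the remaining component of measure more than $3/4$. No nonempty subgraph is $1/(2m)$-light. So one of these applications returns a router. □

**Corollary 5.**

*(a) If $\mathcal G$ contains no subdivision of some fixed subcubic graph, then $\mathcal G$ is thin.*

*(b) A class defined by finitely many forbidden induced subgraphs is thin if and only if one of them is a disjoint union of paths and subdivided claws.*

*Proof.* Every subcubic graph is an induced subgraph of a cubic graph, so (a) follows from Lemmas 2 and 4. Every subdivision of a union of paths and subdivided claws contains that union as an induced subgraph. This gives one direction of (b).

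For the other direction, replace every edge of a cubic expander by a path with $2s$ edges, where $s$ bounds the orders of the forbidden graphs. The result is bipartite, belongs to the class, and has linear treewidth. □

By (a), weakly chordal, $P_5$-free, $H$-minor free and $H$-induced-minor free graphs all form thin classes.

## 3. Independent Sets in Thin Classes

For unit profits, local search is a PTAS whenever the union of two solutions has strongly sublinear separators (Chan and Har-Peled [5], Har-Peled and Quanrud [14]). That argument fails for general profits, where removing one heavy vertex may pay off only after many small exchanges.

We therefore guess the heavy vertices, as in Chudnovsky et al. [7], and collect the small exchanges by a recursive local search. This inner search may drift away from its starting point. As in proximal point methods, we control the drift by penalizing the distance traveled.

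**Theorem 6.** *On every thin class, MWIS has a deterministic approximation scheme with running time $\exp(\varepsilon^{-O(1)}2^{O(\sqrt{\log n})})$.*

We may assume $1/n\le\varepsilon\le1/2$, since for smaller $\varepsilon$ we can enumerate all sets. Scale the profits so that the largest is $n/\varepsilon$, round them down, and delete the vertices of profit zero. This loses at most an $\varepsilon$-fraction of the optimum. Put
$$P=p(V),\qquad L=\big\lceil\sqrt{\log_2(2P)}\,\big\rceil,\qquad t_k=2^{kL-1},\qquad \varepsilon_k=\frac{4^{k-L}}{\lceil1/\varepsilon\rceil},\qquad \eta=\frac{\varepsilon_0}2 .$$

We define procedures $\mathrm{Improve}_k(H,J,q)$ for $0\le k\le L$. Here $H$ is an induced subgraph of $G$ and $J$ is independent in $H$. The modified profits $q(v)$ are integer multiples of $\varepsilon_0$ with $|q(v)-p(v)|\le(\varepsilon_L-\varepsilon_k)p(v)$. In particular, $0<q\le2p$.

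$\mathrm{Improve}_0$ returns $J$. For $k\ge1$, take $C$ from Lemma 3 and put $\tau=\eta^Ct_{k-1}/3$ and $\theta=2\varepsilon_{k-1}$. Define $q'(v)=q(v)+\theta p(v)$ for $v\in J$ and $q'(v)=q(v)-\theta p(v)$ otherwise. These profits are admissible at level $k-1$, and for every vertex set $S$,
$$q'(S)=q(S)-\theta\,p(S\triangle J)+\theta\,p(J).\tag{1}$$
For every independent set $Z\subseteq V(H)\setminus J$ with $|Z|\le(t_k/\tau)(1+\ln n)+1$, do the following.

1. Put $J_Z=(J\setminus N(Z))\cup Z$. Let $H_Z$ be induced by $J_Z$ and all further vertices $v\notin N(Z)$ of $H$ with $p(v)+p(N(v)\cap J_Z)\le\tau$.
2. Let $Y$ be the set of vertices of $H_Z$ with $p(v)>\tau$. They lie in $J_Z$ and are isolated in $H_Z$.
3. Start with $J'=J_Z$. Replace $J'$ by $\mathrm{Improve}_{k-1}(H_Z,J',q')\cup Y$ as long as this strictly increases $q'(J')$.

Among the final sets $J'$, return one of maximum $q$-profit.

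**Lemma 7.** *The set $J^+$ returned by $\mathrm{Improve}_k(H,J,q)$ satisfies*
$$q(J^+)\ge q(I)-\varepsilon_k\,p(I\triangle J)$$
*for every independent set $I$ of $H$ with $p(I\triangle J)\le t_k$.*

*Proof.* For $k=0$ we have $I=J$. Let $k\ge1$. We first choose $Z\subseteq I\setminus J$ such that

(a) every $v\in I\setminus J_Z$ has $p(v)+p(N(v)\cap J_Z)\le\tau$, and

(b) every $v\in V(H)\setminus N(Z)$ has $p(N(v)\cap(I\setminus J))\le\tau$.

To obtain (a), repeatedly add a violating vertex to $Z$. Each addition lowers $p(I\triangle J_Z)$ by more than $\tau$, so there are at most $t_k/\tau$ additions.

For (b), we must hit at most $n$ subsets of $I\setminus J$, each carrying more than a $\tau/t_k$-fraction of its profit. The greedy algorithm does this with at most $(t_k/\tau)\ln n+1$ vertices. Adding them preserves (a). Hence the procedure tries $Z$.

By (a), $I\subseteq V(H_Z)$. We may assume $Y\subseteq I$. Indeed, $Y\setminus I\subseteq J$, so adding $Y$ to $I$ increases $q(I)$, decreases $p(I\triangle J)$ and preserves (b).

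Let $J'$ be the final set for $Z$. Consider $B=G[I\triangle J']$ with sides $A=I\setminus J'$ and $A'=J'\setminus I$, and put $D=p(I\triangle J')$. Every vertex of $B$ has profit at most $\tau$. The neighbors of $v\in A'$ in $I\setminus J$ have total profit at most $\tau$ by (b). Its neighbors in $I\cap J\subseteq J_Z$ have total profit at most $\tau$ by the definition of $H_Z$. So $B$ is $3\tau$-light.

Lemma 3 gives $X\subseteq A$ with $p(X)\le\eta D$ such that every component $K$ of $B-X$ has $p(K)\le t_{k-1}$. Because $X$ contains no vertex of $J'$, the set $J'\triangle K$ is independent. The last call in step 3 gave no improvement, so by induction
$$q'(J'\triangle K)-q'(J')\le\varepsilon_{k-1}\,p(K).$$
Sum over all $K$ and use $q'(X)\le2\eta D\le\varepsilon_{k-1}D$. This gives
$$q'(I)-q'(J')\le\theta D\le\theta\,p(I\triangle J)+\theta\,p(J'\triangle J).$$
After substituting (1), the terms $\theta\,p(J'\triangle J)$ cancel. We are left with $q(I)-q(J')\le2\theta\,p(I\triangle J)$, and $2\theta=\varepsilon_k$. □

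*Proof of Theorem 6.* Since $t_L\ge P$, the call $\mathrm{Improve}_L(G,\emptyset,p)$ returns a $(1-\varepsilon)$-approximation for the rounded profits. This is a $(1-2\varepsilon)$-approximation for the original ones.

The recursion has depth $L=O(\sqrt{\log n})$. Step 3 has at most $2P/\varepsilon_0+1$ iterations. Finally, $t_k/\tau=3\cdot2^L\eta^{-C}=\varepsilon^{-O(1)}2^{O(\sqrt{\log n})}$, which bounds the number of sets $Z$ as required. □

## 4. Adding Knapsack Constraints

We now show that on a thin class the capacities cost only $\varepsilon$ in the approximation ratio. We compute a few independent sets that satisfy the capacities on average, and then patch them into one set. This is the strategy used for matchings in [3, 6]. There, two solutions differ in paths and cycles. Here they may be completely adjacent to each other, and we must first prevent this.

**Theorem 8.** *Let $\mathcal G$ be thin, and suppose that a $\rho$-approximation for MWIS on $\mathcal G$ is available, where $\rho\le1$. Then $d$-KCG on $\mathcal G$ has a $(\rho-\varepsilon)$-approximation that uses $n^{\varepsilon^{-O(1)}\log n}$ calls of it and the same amount of additional time. If $\mathcal G$ misses some split graph or some complete bipartite graph, the bound improves to $n^{\varepsilon^{-O(1)}}$. The reduction is deterministic.*

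Let $I^*$ be an optimal solution, of positive profit. By trying powers of two as scaling factors, we may assume $1/2\le p(I^*)\le1$. With $C$ from Lemma 3, put
$$\sigma=\frac{\varepsilon}{2(d+5)},\quad M=\frac1\sigma+d+1,\quad r=\Big\lceil\frac{d(M+d)^2}{\sigma^2}\Big\rceil,\quad \eta=\frac{\sigma}{r^2M},\quad \Delta=\frac{\sigma\eta^C}{2dr},\quad \delta=\frac{\sigma\Delta}r .$$
All of these numbers and their reciprocals are at most $\varepsilon^{-O(1)}$.

### 4.1. Guessing a Part of the Solution

For a feasible set $Z$ and a threshold $\Delta_0\le\Delta$, let
$$V'=\{v\notin N[Z]:\ p(v)\le\Delta_0,\ w(v)\le c-w(Z)\}.$$

**Lemma 9.** *There are a threshold $\Delta_0$, depending only on $\mathcal G$, $d$ and $\varepsilon$, and a set $Z\subseteq I^*$ of size $\varepsilon^{-O(1)}\log n$ with the following properties. The set $I'=I^*\setminus Z$ lies in $V'$, and every independent set $J\subseteq V'$ with $p(J)\le M$ satisfies*
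$$e(J):=\sum_{u\in J}p(u)\,p(N(u)\cap I')\le\delta .$$
*If $\mathcal G$ misses a split graph or a complete bipartite graph, size $\varepsilon^{-O(1)}$ suffices.*

*Proof.* Put all vertices of $I^*$ with profit above $\Delta_0$ into $Z$. There are at most $1/\Delta_0$ of them, and now $I'\subseteq V'$.

*General case.* Take $\Delta_0=\Delta$. Add a greedy hitting set for all sets $N(u)\cap I^*$ of profit more than $\delta/M$. It has at most $(M/\delta)\ln n+1$ vertices. Now every $u\in V'$ has $p(N(u)\cap I')\le\delta/M$, which suffices.

*A split graph is missing.* Being thin, $\mathcal G$ also misses a bipartite graph. Let both missing graphs have at most $s$ vertices. Let $k$ be such that every graph on $k$ vertices has a clique or an independent set of size $s$.

Suppose the sets $N(u)\cap I^*$ shatter $s2^k$ vertices. Then there are $k$ vertices outside $I^*$ such that each of the $2^k$ adjacency patterns to them occurs on $s$ vertices of $I^*$. Among these $k$ vertices, $s$ form a clique or an independent set. So $G$ contains every split graph or every bipartite graph on at most $s$ vertices, a contradiction.

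Thus the set system has bounded VC-dimension. By the $\varepsilon$-net theorem of Haussler and Welzl [16], the hitting set above can be chosen of size $O((M/\delta)\log(M/\delta))$.

*$K_{s,s}$ is missing.* Take $\Delta_0=\min\{\Delta,(\delta/M)^{s^2}/s^2\}$ and add nothing more to $Z$. Draw $s$ vertices independently from $J$ with probabilities $p(u)/M$, and $s$ vertices from $I'$ with probabilities $p(v)$. Any remaining probability goes to an isolated dummy vertex.

By two applications of Jensen's inequality, the two samples are completely adjacent with probability at least $(e(J)/M)^{s^2}$. This event requires a repeated vertex of $G$, which has probability at most $s^2\Delta_0$. Hence $e(J)\le\delta$. □

The algorithm tries all feasible sets $Z$ of the stated size and keeps the best result. We analyze the set given by Lemma 9. Scale the weights so that the residual capacity is $\mathbf 1=(1,\dots,1)$. In a coordinate with residual capacity zero, all items of $V'$ have weight zero, so this is harmless.

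### 4.2. A Short Convex Combination

Let $\operatorname{size}(v)=p(v)+\sum_iw_i(v)$, which is at most $d+1$ on $V'$. Start with $y^1=0\in\mathbb R^d$. For $j=1,\dots,r$, define
$$V_j=\{v\in V':\ p(N(v)\cap(J_1\cup\dots\cup J_{j-1}))\le\Delta\},\qquad g(v)=p(v)-y^j\cdot w(v)-\sigma\operatorname{size}(v).$$
Run the MWIS algorithm with profits $g$ on $\{v\in V_j:g(v)>0\}$, and call the result $J_j$. If its size exceeds $1/\sigma$, replace it by a minimal subset of size more than $1/\sigma$. In either case $\operatorname{size}(J_j)\le M$.

Then let $y^{j+1}$ be the projection of $y^j-\alpha(\mathbf 1-w(J_j))$ onto $[0,1]^d$, where $\alpha=\sigma/(M+d)^2$.

We claim that, with $\pi=\rho\,p(I')-(d+2)\sigma$,
$$p(J_j)+y^j\cdot(\mathbf 1-w(J_j))\ge\pi\qquad(j=1,\dots,r).\tag{2}$$
If $J_j$ was replaced by a subset, then $p(J_j)-y^j\cdot w(J_j)\ge\sigma\operatorname{size}(J_j)>1\ge\pi$.

Otherwise, Lemma 9 gives $\Delta\,p(I'\setminus V_j)\le\sum_{i<j}e(J_i)\le r\delta$, so $p(I'\setminus V_j)\le\sigma$. Therefore
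$$g(I'\cap V_j)\ge p(I')-y^j\cdot\mathbf 1-(d+2)\sigma .$$
Now (2) follows from $g(J_j)\ge\rho\,g(I'\cap V_j)$ and $\rho\le1$.

The vectors $\mathbf 1-w(J_j)$ have Euclidean norm at most $M+d$. The regret bound for projected gradient descent (Zinkevich [25]) gives, for every $y\in[0,1]^d$,
$$\frac1r\sum_{j=1}^r(y^j-y)\cdot(\mathbf 1-w(J_j))\le\frac d{2\alpha r}+\frac{\alpha(M+d)^2}2\le\sigma .\tag{3}$$
Let $\bar p$ and $\bar w$ be the averages of $p(J_j)$ and $w(J_j)$, and put $u=\max\{0,\max_i\bar w_i-1\}$. Taking for $y$ either zero or a unit vector, (2) and (3) yield $\bar p\ge\pi-\sigma+u$. With $\lambda=1/(r(1+u))$, and since $\pi-\sigma\le1$, we get
$$\lambda\sum_jw(J_j)\le\mathbf 1,\qquad \lambda\sum_jp(J_j)\ge\frac{\pi-\sigma+u}{1+u}\ge\pi-\sigma .\tag{4}$$

### 4.3. Patching

Let $J\subseteq J_1\cup\dots\cup J_{j-1}$ be independent, and let $\nu\in[0,1]$. We construct an independent set $J''\subseteq J\cup J_j$ with
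$$w(J'')\le(1-\nu)w(J)+\nu\,w(J_j),\qquad p(J'')\ge(1-\nu)p(J)+\nu\,p(J_j)-2\sigma/r .\tag{5}$$

By the definition of $V_j$, the graph $G[J\triangle J_j]$ with $A'=J_j\setminus J$ is $2\Delta$-light. Its total profit is at most $rM$. Lemma 3 deletes profit at most $\eta rM=\sigma/r$ and leaves components of profit at most $2\Delta\eta^{-C}=\sigma/(dr)$.

Keep $J\cap J_j$. For each component $K$ introduce a variable $x_K\in[0,1]$, which stands for taking $K\cap J_j$ with coefficient $x_K$ and $K\cap J$ with coefficient $1-x_K$. Maximize the profit subject to the $d$ weight bounds in (5). The point with all $x_K=\nu$ is feasible, and it falls short of $(1-\nu)p(J)+\nu p(J_j)$ by at most $\sigma/r$.

An optimal vertex of this linear program has at most $d$ fractional variables, as in Grandoni and Zenklusen [11]. We take nothing from those components and follow $x_K$ in the others. This loses at most another $\sigma/r$ and proves (5).

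*Proof of Theorem 8.* Put $\lambda_0=1-r\lambda\ge0$. Start from the empty set and patch in $J_1,\dots,J_r$ in this order, using $\nu=\lambda/(\lambda_0+j\lambda)$ in step $j$. By (4) and (5), the final set $J$ satisfies $w(J)\le\mathbf 1$ and
$$p(J)\ge\pi-3\sigma=\rho\,p(I')-\varepsilon/2 .$$
So $Z\cup J$ is feasible and has profit at least $(\rho-\varepsilon)p(I^*)$. For each $Z$ we make $r$ calls and spend polynomial additional time. Lemma 9 bounds the number of sets $Z$. □

### 4.4. Applications

Theorems 6 and 8 give our main algorithmic result.

**Corollary 10.** *On every thin class, $d$-KCG has a deterministic approximation scheme with running time $\exp(\varepsilon^{-O(1)}2^{O(\sqrt{\log n})})$.*

Faster algorithms for MWIS give faster schemes. MWIS is polynomial on perfect graphs [13] and on fork-free graphs [21]. The *fork* is the claw with one edge subdivided once, so claw-free graphs are fork-free. MWIS has a QPTAS on $H$-induced-minor free graphs [4] and on graphs excluding an induced union of paths and subdivided claws [7].

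The fork is a split graph. So is the triangle with a pendant vertex at each corner, which is not a comparability graph. With Corollary 5, Theorem 8 therefore gives the following.

**Corollary 11.** *For every fixed $d$:*

*(a) $d$-KCG has a PTAS on fork-free graphs and on every thin class of comparability graphs, in particular on every thin class of bipartite graphs.*

*(b) $d$-KCG has a QPTAS on every thin class of perfect graphs, on $H$-induced-minor free graphs for every fixed $H$, and on graphs excluding a fixed union of paths and subdivided claws as an induced subgraph.*

## 5. Classes That Are Not Thin

By Lemma 4, a class that is not thin contains short bipartite subdivisions of arbitrary cubic graphs. MWIS is easy on these. We show that a single knapsack constraint makes them hard by encoding a cut problem with a budget.

The construction must have polynomial size and a relative gap of $N^{-o(1)}$. Khot's reduction for graph bisection [17] has a constant gap but superpolynomial size, so we give a direct reduction. Like his, it uses low-degree polynomials to make queries look independent. We decode along curves, as in Gemmell and Sudan [10], and reduce degrees with expanders, as in Papadimitriou and Yannakakis [22].

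### 5.1. A Cut Problem with a Budget

Consider a multigraph with edge costs, vertex profits $b$ of either sign, and vertex weights $w$. For a vertex set $S$, let $\operatorname{val}(S)$ be $b(S)$ minus the cost of the edges leaving $S$.

**Lemma 12.** *From a 3-CNF formula of length at most $N$ one can compute in polynomial time a 4-regular multigraph $F_1$ on $h_1$ vertices, together with the following data: positive integer edge costs bounded by an absolute constant, profits $b(x)\in[-2,2]$, weights $w(x)\in\{0,1\}$, a capacity $c$ and a number $U$.*

*If the formula is satisfiable, some $S$ with $w(S)\le c$ has $\operatorname{val}(S)\ge U$. Otherwise every such $S$ has $\operatorname{val}(S)\le U-\Omega(h_1/\log^4N)$.*

*Proof.* By the hardness of Max-Cut (Håstad [15]), we can compute a graph $\Gamma$ and a number $\alpha$ with the following property, where $\zeta>0$ is an absolute constant. A maximum cut of $\Gamma$ contains at least an $\alpha$-fraction of the edges if the formula is satisfiable, and at most an $(\alpha-\zeta)$-fraction otherwise. Let $\Gamma$ have $N'$ vertices, where we may assume that $N'$ is large.

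*Tables and tests.* Put
$$g=\lceil\log_2N'\rceil,\qquad m=\lceil\log_gN'\rceil,\qquad \kappa=2m(g-1)+1,\qquad k=2\kappa .$$
Let $\mathbb F$ be a field of characteristic two and order $q$, where $\kappa<q\le2\kappa$. Then $k=O(\log^2N)$ and $q^{m+1}=N^{O(1)}$. Fix $W\subseteq\mathbb F$ with $|W|=g$, distinct points $z_u\in W^m\times\{0\}$ for $u\in V(\Gamma)$, and distinct nonzero $t_1,\dots,t_\kappa\in\mathbb F$.

An *assignment* consists of $\kappa$ tables $f_i:\mathbb F^{m+1}\to\{0,1\}$. A *test* consists of an edge of $\Gamma$ and, for each of its two ends $u$, a pair $a,a'\in\mathbb F^{m+1}$. For each end it reads the $\kappa$ entries $f_i(z_u+t_ia+t_i^2a')$. Let $s$ be the sum of the $k$ bits read, and let $T=N^{O(1)}$ be the number of tests.

In a uniformly random test, the $k$ positions are pairwise independent, and each is uniform in its table. Hence
$$\mathbb E s^2\le(\mathbb Es)^2+\frac k4\le\frac{k^2+k}4+2k\Big(\mathbb Es-\frac k2\Big)_+ .\tag{6}$$
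Equality holds throughout if every table is balanced, that is, has exactly half of its entries equal to one.

For any assignment, draw a pair $a,a'$ independently for each vertex $u$ and give $u$ the parity of its $\kappa$ bits. This random bipartition cuts an expected fraction $\Pr[s\text{ odd}]$ of the edges. So $\Pr[s\text{ odd}]\le\alpha-\zeta$ in the unsatisfiable case.

In the satisfiable case, take a maximum cut $\chi:V(\Gamma)\to\{0,1\}$. Interpolate it by a polynomial in the first $m$ coordinates, of degree less than $g$ in each, and add the last coordinate. The resulting polynomial $P$ has $P(z_u)=\chi(u)$, and it has degree less than $\kappa$ along each curve. Thus
$$\chi(u)=\sum_i\lambda_iP(z_u+t_ia+t_i^2a'),\qquad\text{where }\lambda_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}\neq0 .$$
Take an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$, and set $f_i(y)=\varphi(\lambda_iP(y))$. The last coordinate makes every table balanced, and $\Pr[s\text{ odd}]\ge\alpha$.

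*From tests to cuts.* For integers $0\le s\le k$,
$$\frac{s^2+(s\bmod2)}2=s+\sum_{j=1}^{\kappa}2(s-2j)_+ .$$
If $s$ is the sum of bits $x_1,\dots,x_k$, then
$$2(s-2j)_+=\max_{z\in\{0,1\}}\Big((k-4j)z+s-\sum_{i=1}^k|z-x_i|\Big).$$
Accordingly, form a multigraph $F_0$ with one vertex for each table entry and one *auxiliary* vertex for each test and each $j\le\kappa$. Join an auxiliary vertex to the $k$ entries read by its test, using edges of cost one. Give it profit $k-4j$ and weight zero. Give an entry $v$ profit $(1+1/\kappa)\deg v$ and weight $\deg v$. All degrees are even, and $|b(v)|\le2\deg v$ for every vertex.

View an assignment as the set of entries with value one. Its weight is $\kappa T\,\mathbb Es$. After the best choice of auxiliary vertices, its value is $\frac T2(\mathbb Es^2+\Pr[s\text{ odd}])$. Put
$$c=\frac{\kappa Tk}2,\qquad U=\frac T2\Big(\frac{k^2+k}4+\alpha\Big).$$
In the satisfiable case, some set has weight $c$ and value at least $U$. In the unsatisfiable case, (6) shows that every set $S$ satisfies
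$$\operatorname{val}(S)\le U-\zeta T/2+2(w(S)-c)_+ .\tag{7}$$

*Reducing the degrees.* Replace each vertex $v$ by a cubic expander on $\deg v$ vertices, each of which takes one of the edges at $v$. Spread $b(v)$ and $w(v)$ evenly over them, and give the expander edges cost $\lceil5/\xi\rceil$. This is $F_1$, and $h_1=Tk^2$. Solutions in $F_0$ carry over with the same value and weight.

Conversely, let $S_1$ have weight at most $c$ in $F_1$. Round each expander to its majority side, obtaining a set $S$ in $F_0$, and let $\nu$ vertices change side. The cut expander edges of $S_1$ cost at least $5\nu$. The rounding changes the profit by at most $2\nu$, the cost of the other cut edges by at most $\nu$, and the weight by at most $\nu$. So $\operatorname{val}(S_1)\le\operatorname{val}(S)-2\nu$ and $w(S)\le c+\nu$.

In the unsatisfiable case, (7) now gives $\operatorname{val}(S_1)\le U-\zeta h_1/(2k^2)$. □

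### 5.2. From Cuts to Conflict Graphs

Split each vertex $x$ of $F_1$ into two vertices, each taking two of its edges, and join them by a *link*. The cost of the link is the total cost of the four edges at $x$. This gives a cubic multigraph $F$ with $h=2h_1$ vertices.

**Lemma 13.** *Let $B$ be a bipartite subdivision of $F$ in which every edge is replaced by a path with at least three edges. One can compute in polynomial time a KCG instance on $B$, with total profit $O(|V(B)|)$, and a number $\Sigma$ such that the optimum equals*
$$\Sigma+\max\{\operatorname{val}(S):S\subseteq V(F_1),\ w(S)\le c\}.$$

*Proof.* Let $A$ and $A'$ be the sides of $B$. Each edge of $B$ inherits the cost of the edge of $F$ that it subdivides. Let $\Sigma$ be the total of these costs.

For each $x\in V(F_1)$, choose a *marker* in $A$ on the path of its link. The profit of a vertex of $B$ is the total cost of its incident edges, plus $b(x)$ if it is the marker of $x$. This is nonnegative. The marker of $x$ has weight $w(x)$, all other weights are zero, and the capacity is $c$.

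For an independent set $I$, let $S$ consist of the vertices $x$ whose marker lies in $I$. Call an edge *uncovered* if neither end is in $I$. Then $w(I)=w(S)$ and
$$p(I)=\Sigma+b(S)-\text{cost of the uncovered edges}.$$
Give state $1$ to the vertices of $A\cap I$ and $A'\setminus I$, and state $0$ to all others. The two ends of a covered edge have the same state.

If an edge $xy$ of $F_1$ leaves $S$, the markers of $x$ and $y$ have different states. So there is an uncovered edge on the path of $xy$, or on the path of the link of $x$ or of $y$. An uncovered edge on a link pays for all four edges at its vertex. Hence $p(I)\le\Sigma+\operatorname{val}(S)$.

Conversely, given $S$, assign state $1$ to the link paths of the vertices in $S$ and state $0$ to the other link paths. Extend the states along the remaining paths. On the path of an edge leaving $S$, switch once, from a vertex of $A'$ with state $1$ to a vertex of $A$ with state $0$. These states define an independent set with exactly one uncovered edge for each edge leaving $S$. Its profit is $\Sigma+\operatorname{val}(S)$. □

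**Theorem 14.** *Assume (H), and let $\mathcal G$ be a hereditary class that is not thin. Then KCG has no approximation scheme with running time $\exp(\varepsilon^{-O(1)}n^{o(1)})$, even on the bipartite subcubic graphs of $\mathcal G$.*

*Proof.* Suppose a scheme runs in time $\exp(\varepsilon^{-a}n^{o(1)})$, where $a\ge1$. Let $a_0$ be such that formulas of length at most $N$ give $h\le N^{a_0}$. Choose $0<\beta\le1/10$ with $7aa_0\beta<\gamma$, where $\gamma$ is the constant of (H).

Take a large $m$ from Lemma 4, with its graph and router, and put $N=\lfloor m^{1/(3a_0)}\rfloor$. The graph and router have encoding length polynomial in $m$. We use them as advice.

Given a formula of length at most $N$, construct $F$. By Lemma 2 we find, with probability at least $3/4$, a subdivision $B\in\mathcal G$ of $F$ with $O(hm^\beta\log m)$ vertices. By Lemmas 12 and 13, the two cases for the formula give optima that differ by $\Omega(h/\log^4N)$, while the total profit is $O(hm^\beta\log m)$. An approximation with $\varepsilon=1/\lceil m^{2\beta}\rceil$ therefore decides satisfiability. It takes time $\exp(m^{2a\beta+o(1)})$.

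Repeat the random construction $O(N)$ times and fix random bits that work for all formulas (Adleman [1]). This gives a circuit of size at most $2^{N^{7aa_0\beta}}$. It exists for infinitely many $N$, contradicting (H). □

The proof uses values of $\varepsilon$ that tend to zero with $n$. It does not rule out a PTAS whose exponent grows superpolynomially in $1/\varepsilon$.

Since MWIS is a special case of KCG, Theorem 8, Corollary 10 and Theorem 14 together give the classification.

**Corollary 16.** *Assume (H), and let $\mathcal G$ be any hereditary class.*

*(a) KCG on $\mathcal G$ has an approximation scheme with running time $\exp(\varepsilon^{-O(1)}n^{o(1)})$ if and only if $\mathcal G$ is thin.*

*(b) KCG on $\mathcal G$ has a QPTAS if and only if $\mathcal G$ is thin and MWIS on $\mathcal G$ has a QPTAS.*

*(c) If $\mathcal G$ misses a split graph or a complete bipartite graph, then KCG on $\mathcal G$ has a scheme with running time $n^{\varepsilon^{-O(1)}}$ if and only if $\mathcal G$ is thin and MWIS on $\mathcal G$ has such a scheme.*

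*The same statements hold for $d$-KCG for every fixed $d\ge1$.*

## References

[1] L. Adleman. Two theorems on random polynomial time. In *Proceedings of FOCS*, 1978.

[2] M. Ajtai. Recursive construction for 3-regular expanders. *Combinatorica*, 14, 1994.

[3] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

[4] É. Bonnet and Y. Chang. QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators. arXiv:2610.16025, 2026.

[5] T.M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48, 2012.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of SODA*, 2011.

[7] M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomassé. Quasi-polynomial time approximation schemes for the Maximum Weight Independent Set Problem in $H$-free graphs. In *Proceedings of SODA*, 2020. arXiv:1907.04585.

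[8] I. Doron-Arad and H. Shachnai. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592, 2023.

[9] N. Garg, V.V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25, 1996.

[10] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 43, 1992.

[11] F. Grandoni and R. Zenklusen. Approximation schemes for multi-budgeted independence systems. In *Proceedings of ESA*, 2010.

[12] M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99, 2009.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] S. Har-Peled and K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. *SIAM Journal on Computing*, 46, 2017.

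[15] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

[16] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[17] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36, 2006.

[18] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In *Proceedings of SODA*, 2024.

[19] A. Kulik and H. Shachnai. On Lagrangian relaxation and subset selection problems. In *Proceedings of WAOA*, 2008.

[20] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.

[21] V.V. Lozin and M. Milanič. A polynomial algorithm to find an independent set of maximum weight in a fork-free graph. *Journal of Discrete Algorithms*, 6, 2008.

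[22] C.H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[23] U. Pferschy and J. Schauer. The knapsack problem with conflict graphs. *Journal of Graph Algorithms and Applications*, 13, 2009.

[24] U. Pferschy and J. Schauer. Approximation of knapsack problems with conflict and forcing graphs. *Journal of Combinatorial Optimization*, 33, 2017.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 2003.
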